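# The Implicit Sieve of Causal Gradient Boosting: Square Waves and Möbius Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

The boostIV algorithm of Bakhitov and Singh (2021) is meant to spare the researcher the choice of a sieve in nonparametric instrumental variable regression. We ask which sieve it ends up with. We answer this for decision stumps, small steps, and a class of severely ill-posed designs that includes a reflected Gaussian first stage. After an initial phase, and whatever the target $g$, the algorithm assembles its stumps into the square waves $\operatorname{sgn}\cos kx$, one frequency at a time. The fit tracks an expansion of $g$ given by Möbius inversion. As a consequence, boostIV is consistent in $L^2$ if the cosine coefficients of $g$ are square summable with weight $(\log\log j)^\gamma$ for some $\gamma>1$. For every $\gamma<1$ it can diverge, even at a continuous $g$. We also find the exact exponent of its rate over Sobolev balls, which stops improving at smoothness $1/2$. A truncation of the output removes both defects.

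## 1 Introduction

Nonparametric instrumental variable (NPIV) estimators usually start from a sieve chosen by the researcher (Newey and Powell, 2003). Bakhitov and Singh (2021) propose to let boosting build the approximation instead. Their algorithm, boostIV, repeatedly adds the weak learner that most reduces a GMM criterion. Adapting Zhang and Yu (2005), they show that the criterion approaches its minimum.

In an ill-posed problem, very different functions have almost the same criterion value. The algorithm chooses among them, and its choice determines the quality of the estimate. This raises the question of what sieve boostIV actually learns.

In this paper, we compute that sieve for stumps under severe ill-posedness. Asymptotically it does not depend on the data: it consists of the square waves $\operatorname{sgn}\cos kx$, $k=1,2,\dots$. The description holds along the sample path, down to criterion values $n^{-a}$ for any $a<1$. It is the same for all instruments and weight matrices that satisfy our assumptions.

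This reduces the behavior of a nonlinear greedy estimator to questions about a linear projection $S_N$. We show that $\|S_N\|=(\log\log N)^{1/2+o(1)}$, which locates the boundary between consistency and inconsistency. We also show that the higher harmonics of the square waves cap the rate of convergence. In the Gaussian design, the worst-case error over a Sobolev ball of any order $s\ge1/2$ is $(\log n)^{-1/4+o(1)}$, although $(\log n)^{-s/2}$ is attainable.

Our results relate to two bodies of work. The first concerns iterative regularization. Boosting with a linear smoother can exploit arbitrarily high smoothness (Bühlmann and Yu, 2003), and the corresponding Landweber iteration is used for NPIV by Florens, Racine and Centorrino (2018). Chen and Reiss (2011) give minimax NPIV rates under link conditions. For greedy selection, Hastie et al. (2007) characterize the small-step path locally, as the best descent per unit of arc length, and we borrow their use of arc length as a clock. Denis, Lorenz and Trede (2009) treat greedy inversion of sparse signals. Nava, Bühlmann and Sigrist (2026) solve the boosting recursion for a spectrally weighted loss with linear learners, and note that their diagonalization is unavailable for trees. We know of no earlier explicit path or sharp $L^2$ rate for tree boosting in NPIV.

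The second concerns dilated function systems (Davenport, 1937; Hedenmalm, Lindqvist and Seip, 1997; see Nikolski, 2026, for a survey). The Möbius formula for the coefficients is classical there. For the closely related sawtooth system, Codecà and Taddia (2002) give sufficient conditions for $L^2$ convergence and use the Banach–Steinhaus theorem to show that it can fail. Iterated logarithms are familiar from series with prescribed coefficients (Gál, 1949; Aistleitner, Berkes and Seip, 2015). To our knowledge, the order of $\|S_N\|$, the continuous counterexample and the connection with boosting are new.

Section 2 states the assumptions, Section 3 treats square-wave series, and Section 4 contains the main theorems. Section 5 concludes. Proofs are in the appendices.

## 2 Set-up

We observe $n$ i.i.d. draws from
$$y=g(x)+\varepsilon,\qquad \mathbb E[\varepsilon|z]=0,\qquad x\in[0,\pi].$$
The intercept is partialled out, so we identify functions that differ by a constant. For $f\in L^2[0,\pi]$, put
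$$f[j]=\frac2\pi\int_0^\pi f(x)\cos jx\,dx,\qquad \|f\|_s^2=\sum_{j\ge1}j^{2s}f[j]^2,\qquad \|f\|=\|f\|_0 .$$
Let $P_N$ be the projection onto the first $N$ cosines.

Write the population and sample GMM criteria as
$$Q(f)=|T(g-f)|^2,\qquad \hat Q(f)=|r_0-\hat Tf|^2,$$
where $|\cdot|$ is the norm of $\ell^2$. Here $Tf$ is the vector of weighted covariances between $f(x)$ and the instruments. The vectors $\hat Tf$ and $r_0$ are its sample versions for $f(x)$ and $y$, padded with zeros.

The weak learners are the stumps $\varphi_t=\frac\pi2\mathbf 1\{x\le t\}$, for which $\varphi_t[j]=\sin(jt)/j$. We study the restricted-step form of boostIV, the one analyzed in Section 6 of Bakhitov and Singh (2021). Starting from $f_0=0$, and with ties broken arbitrarily, it sets
$$f_{m+1}=f_m+\alpha_m\varphi_{t_m},\qquad(\alpha_m,t_m)\in\operatorname*{argmin}_{|\alpha|\le h_m,\ t\in[0,\pi]}\hat Q(f_m+\alpha\varphi_t).$$

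**Assumption 1. Severe ill-posedness.** We have $|Tf|^2\asymp\sum_j\sigma_j^2f[j]^2$, where $\sigma_j=j^{-\kappa}\exp(-\tau j^\beta)$ with $\kappa\ge0$, $\tau>0$ and $\beta>1$.

This is a link condition in the sense of Chen and Reiss (2011). It does not require the cosines to be singular functions of $T$.

**Assumption 2. Sampling error.** Let $\delta=|r_0-Tg|+\sup_t|(\hat T-T)\varphi_t|$. For all $R,\epsilon>0$,
$$\sup_{\|g\|\le R}\mathbb P(\delta>n^{-1/2+\epsilon})\to0 .$$

**Assumption 3. Step size and stopping.** The step bounds satisfy $0<h_m\le\bar h_n$ and $\sum_m h_m=\infty$. The estimator is $\hat g=f_{\hat m}$, where $\hat m$ is the first $m$ with $\hat Q(f_m)\le\rho_n^2$. The sequences $\bar h_n,\rho_n$ are deterministic, $\rho_n\to0$, and $\rho_n^2\ge(\bar h_n+1/n)^a$ for some $a\in(0,1)$.

For instance, one may take $h_m=1/n$ and $\rho_n^2=n^{-a}$. Define $N=N_n$ by
$$\sigma_{N+1}<\rho_n\le\sigma_N,\qquad\text{so that}\qquad N\sim\big(\tau^{-1}\log(1/\rho_n)\big)^{1/\beta}.$$

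The leading example is 2SLS with a Gaussian first stage, reflected at the ends of the support.

**Lemma 1.** *Let $z$ have a density on $[0,\pi]$ bounded above and away from zero. Let $x=\arccos\cos(z+\nu)$, where $\nu\sim\mathcal N(0,2\tau)$ is independent of $z$, and let $\mathbb E\varepsilon^2<\infty$. Then the 2SLS criterion with demeaned instruments $\cos jz$, $j\le K=\lceil\log n\rceil$, satisfies Assumptions 1 and 2 with $\sigma_j=e^{-\tau j^2}$.*

The error $\varepsilon$ may depend on $\nu$, so $x$ may be endogenous.

## 3 Revisiting square-wave series

Let $\chi(l)=\sin(\pi l/2)$ be the nontrivial character modulo 4, and let $\mu$ be the Möbius function. The $k$th square wave is
$$W_k=\sum_{i=1}^k(-1)^{i-1}\varphi_{(i-1/2)\pi/k}=\frac\pi4\operatorname{sgn}\cos kx=\sum_{l\ge1}\frac{\chi(l)}{l}\cos(lkx),\tag{1}$$
where the equalities hold in $L^2$ modulo constants. Put
$$c_k(f)=\sum_{l\mid k}\frac{\mu(l)\chi(l)}{l}\,f[k/l],\qquad S_Nf=\sum_{k\le N}c_k(f)W_k .$$
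By Möbius inversion, $S_Nf$ is the unique combination of $W_1,\dots,W_N$ with the same first $N$ cosine coefficients as $f$. For example, the expansion of $\cos x$ begins $W_1+\frac13W_3-\frac15W_5+\frac17W_7+\frac1{11}W_{11}$.

Thus $S_N$ is a projection, $S_N=S_NP_N$, and
$$c_k(f)=(f-S_{k-1}f)[k].\tag{2}$$
Cauchy–Schwarz gives $|c_k(f)|\le2\|f\|$. Since $c_k(f)\to0$ for cosine polynomials, the same holds for every $f\in L^2$.

**Lemma 2.** *For $s\ge0$ and $\epsilon>0$, $\ \|f-S_Nf\|\le C_{\epsilon}N^{-\min(s,1/2)+\epsilon}\|f\|_s$.*

**Lemma 3.** *For all large $N$,*
$$\|S_N\|\le C(\log\log N)^{1/2}(\log\log\log N)^6 .$$
*Conversely, there is a cosine polynomial $f$ of degree at most $2N$ with $\sup|f|\le3$ and $\|S_Nf\|\ge c(\log\log N)^{1/2}$.*

## 4 Theoretical properties

Assumptions 1–3 hold throughout this section. Fix $R\ge1$. "With high probability" means with probability tending to one, uniformly over $\|g\|\le R$.

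### 4.1 The boosting path

**Theorem 1.** *There is a constant $k_0$ such that, with high probability, there are iterations $m_{k_0}\le\dots\le m_{N+1}$ with $m_{N-1}\le\hat m\le m_{N+1}$ and the following property. For every $p>0$, every $k_0<k\le N+1$ and every $m\in[m_{k-1},m_k]$,*
$$\min_b\|f_m-f_{m_{k-1}}-bW_k\|+\|P_{k-1}(f_m-g)\|+\|P_k(f_{m_k}-g)\|\le C_p\,k^{-p}.$$

In stage $k$, the algorithm therefore adds a multiple of $W_k$ until frequency $k$ is fitted. The intuition is that lower frequencies are too costly to disturb, while higher ones are almost invisible to the criterion. So the algorithm changes coefficient $k$ as fast as possible while holding the earlier ones fixed. By Chebyshev alternation, the square wave is the only way to do this. Each wave creates errors at frequencies $3k,5k,\dots$, and later stages must correct them.

To compare boostIV with a conventional estimator, let $\tilde g$ minimize $\hat Q$ over $\operatorname{span}(W_1,\dots,W_N)$.

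**Theorem 2.** *For all $\epsilon,p>0$, with high probability,*
$$\|\hat g-S_Ng\|\le C_\epsilon\big(|c_N(g)|+|c_{N+1}(g)|+N^{-1/2+\epsilon}\big),\qquad\|\tilde g-S_Ng\|\le N^{-p}.$$
*In particular, $\|\hat g-\tilde g\|\overset p\to0$ for every $g\in L^2$, whether or not either estimator is consistent.*

The two coefficients account for an unfinished last stage. The term $N^{-1/2+\epsilon}$ accounts for the early stages, in which the frequencies are not yet well separated.

### 4.2 Consistency

For $\gamma\ge0$, consider the condition
$$\sum_{j\ge3}g[j]^2(\log\log j)^\gamma<\infty.\tag{3}$$

**Theorem 3.**

*(a) $\|\hat g-g\|\overset p\to0$ if and only if $\|S_{N_n}g-g\|\to0$.*

*(b) This is the case whenever (3) holds for some $\gamma>1$.*

*(c) For every $\gamma<1$ and every tuning allowed by Assumption 3, there is a continuous $g$ satisfying (3) such that $\|\hat g-g\|\overset p\to\infty$ along a subsequence.*

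In (c), $g$ is the unique minimizer of $Q$ and the criterion tends to zero. Identification and convergence of the criterion thus do not imply $L^2$ consistency.

### 4.3 Rate of convergence

**Theorem 4.** *Let $s,\epsilon>0$ and $s_*=\min(s,1/2)$. Then*
$$\sup_{\|g\|_s\le1}\mathbb P\big(\|\hat g-g\|>N^{-s_*+\epsilon}\big)\to0,\qquad \sup_{\|g\|_s\le1}\mathbb P\big(\|\hat g-g\|>N^{-s_*-\epsilon}\big)\to1 .$$

With $\rho_n^2=n^{-a}$, the worst-case rate is $(\log n)^{-s_*/\beta+o(1)}$. No tuning allowed by Assumption 3 improves this exponent.

### 4.4 Post-processing

The excess error lies in frequencies that the criterion has not yet reached. By Theorem 1, with high probability and for every $J<N$,
$$\|P_J\hat g-g\|\le\|g-P_Jg\|+C_pN^{-p}.$$
If $J\to\infty$, the truncated estimator is consistent for every $g\in L^2$. If $J\asymp N$, it has rate $N^{-s}$ over $\{\|g\|_s\le1\}$ for every $s>0$. The saturation in Theorem 4 is therefore caused by the algorithm and is not a limit of the model.

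## 5 Conclusion

Under severe ill-posedness, small-step boostIV with stumps is asymptotically a series estimator in square waves. The inconsistency this causes develops extremely slowly. The saturation of the rate matters more, since it affects every Sobolev class of order above $1/2$.

Our results concern one regressor and instruments that stay fixed across iterations. They do not cover unrestricted line search, the range $\beta\le1$, or the endpoint $\gamma=1$ in (3). We leave these cases open.

## Appendix A. Auxiliary Lemmas

This appendix is deterministic. Its constants depend only on Assumption 1 and on the indicated subscripts.

The first lemma says that nearly extremal combinations of stumps are close to square waves.

**Lemma A1.** *Let $f=\sum_i\alpha_i\varphi_{t_i}$ and $a_j=\sum_i\alpha_i\sin jt_i$, so that $a_j=jf[j]$ for $j\ge1$. Suppose that, for some $\zeta\in(0,1]$,*
$$\sum|\alpha_i|\le B,\qquad\sum|\alpha_i|\le|a_k|+\zeta B,\qquad|a_j|\le\zeta B\quad(1\le j<k).$$
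*Then $\|f-f[k]W_k\|_s\le C_sB\zeta^{(1-2s)/4}$ for $0\le s<1/2$.*

*Proof.* We have
$$\sum|\alpha_i|\cos^2kt_i\le2\sum|\alpha_i|(1-|\sin kt_i|)\le2\zeta B.$$
By Cauchy–Schwarz, for all $j\in\mathbb Z$,
$$|a_{j+k}+a_{j-k}|=\Big|2\sum\alpha_i\sin jt_i\cos kt_i\Big|\le2\sqrt{2\zeta}\,B .$$
Let $a'_j$ be the corresponding sequence for $f[k]W_k$. Its split points are zeros of $\cos kt$, so $a'_{j+k}+a'_{j-k}=0$. Also $|a_j-a_j'|\le\zeta B$ for $|j|\le k$. Induction in steps of $2k$ gives $|a_j-a'_j|\le4j\sqrt\zeta B$ for $j\ge1$, and trivially $|a_j-a_j'|\le2B$. Hence
$$\|f-f[k]W_k\|_s^2\le16B^2\sum_jj^{2s-2}\min(1,j^2\zeta)\le C_sB^2\zeta^{1/2-s}.\qquad\square$$

To follow the path, define
$$w_j=\sigma_j/j,\qquad v_j=T(\cos j\,\cdot)/j,\qquad\eta_k^2=\max(w_k/w_{k-1},\,w_{k+1}/w_k).$$
Then $|\sum a_jv_j|^2\asymp\sum w_j^2a_j^2$ and $\sum_{j>k}w_j^2\le Cw_{k+1}^2$. Since $\beta>1$, the gap $\eta_k$ decays faster than any power of $k$. Put also
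$$r_m=r_0-\hat Tf_m,\quad A_m=\sum_{i<m}h_i,\quad e_j(m)=j\,(g-f_m)[j],\quad\lambda_m=\sup_t|\langle r_m,T\varphi_t\rangle| .$$
The norm $|r_m|$ is nonincreasing, and step $m$ changes each $e_j$ by at most $h_m$. We assume $\delta\le1$ and record three facts.

First, $|jf_m[j]|\le A_m$ gives, for every $k$,
$$r_m=u_m+\xi_m,\qquad u_m=\sum_{j\le k}e_j(m)v_j,\qquad|\xi_m|\le Cw_{k+1}(k\|g\|+A_m)+\delta(1+A_m).\tag{4}$$

Second, trying $\alpha=\pm h_m$ shows that $|r_{m+1}|^2\le|r_m|^2-2h_m(\lambda_m-\delta|r_m|)+Ch_m^2$. So, when $r_m\ne0$,
$$|r_{m+1}|\le|r_m|-h_m\Big(\frac{\lambda_m}{|r_m|}-\delta-\frac{C\bar h_n}{|r_m|}\Big).\tag{5}$$

Third,
$$\Big|\Big\langle r_m,\sum a_jv_j\Big\rangle\Big|\le\sqrt2\,\lambda_m\Big(\sum a_j^2\Big)^{1/2},\qquad|\langle r_m,v_k\rangle|\le\lambda_m+Cw_{k+1}|r_m|.\tag{6}$$
The first bound is Parseval's identity for $\langle r_m,T\varphi_t\rangle=\sum_j\langle r_m,v_j\rangle\sin jt$. The second holds because, by (1), $W_k/k$ is an average of signed stumps and $TW_k/k=\sum_l\chi(l)v_{kl}$.

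**Lemma A2 (one stage).** *Let $k$ exceed a sufficiently large constant, and let $B\ge1$, $\delta\le w_{k+1}$ and $\bar h_n\le w_{k+1}^2$. Suppose that*
$$k\|g\|+A_{m'}\le B,\qquad|r_{m'}|\le B\sqrt{w_{k-1}w_k}.$$
*Let $m''$ be the first $m\ge m'$ with $|r_m|\le B\sqrt{w_kw_{k+1}}$. Then $m''$ is finite, and for $m\in[m',m'']$:*

*(i) $A_{m''}-A_{m'}\le|e_k(m')|+CB\sqrt{\eta_k}$;*

*(ii) $\sum_{j<k}e_j(m)^2+\sum_{j\le k}e_j(m'')^2\le CB^2\eta_k^2$;*

*(iii) $\|f_m-f_{m'}-bW_k\|_s\le C_sB\eta_k^{(1-2s)/8}$ for $0\le s<1/2$, where $b=(f_m-f_{m'})[k]$.*

*Proof.* Write $\eta=\eta_k$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(v_1,\dots,v_{k-1})$, and let $d=|(I-\Pi)v_k|$. Assumption 1 gives $d\asymp w_k$.

Let $m^+$ be the first $m\ge m'$ with $m=m''$ or $A_m>3B$. It is finite because $\sum h_m=\infty$. For $m'\le m<m^+$, (4) gives $|\xi_m|\le CBw_{k+1}\le C\eta|r_m|$, and the two error terms in (5) total at most $Cw_{k+1}$.

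*Two bounds on the speed of descent.* Fix such an $m$ and drop the subscript. The coefficients of $\Pi r$ in the basis $(v_j)_{j<k}$ have Euclidean norm at most $C|\Pi r|/w_{k-1}$. Applying (6) to $\langle r,\Pi r\rangle$ gives
$$\lambda\ge cw_{k-1}|\Pi r|.\tag{7}$$
Next, $|e_k|\le|u|/d$ and $(\sum_{j<k}e_j^2)^{1/2}\le C|u|/w_{k-1}\le C\eta|u|/d$. By (6),
$$(1-C\eta)|r|^2\le\langle r,u\rangle\le\big((1+C\eta)\lambda+Cw_{k+1}|r|\big)\frac{|u|}d .$$
Since $|u|\le(1+C\eta)|r|$ and $w_{k+1}\le C\eta d$, it follows that
$$\lambda\ge(1-C\eta)\,d\,|r|.\tag{8}$$

*Proof of (i).* Let $\bar m$ be the first $m\in[m',m^+)$ with $|\Pi r_m|\le\sqrt\eta|r_m|$, or $m^+$ if there is none. By (5) and (7), each step before $\bar m$ lowers $|r_m|$ by at least $c\sqrt\eta\,w_{k-1}h_m$. Therefore
$$A_{\bar m}-A_{m'}\le\frac{C|r_{m'}|}{\sqrt\eta\,w_{k-1}}\le CB\sqrt\eta .$$
If $\bar m<m^+$, then
$$\sqrt{1-\eta}\,|r_{\bar m}|\le|(I-\Pi)r_{\bar m}|\le d|e_k(\bar m)|+C\eta|r_{\bar m}|.$$
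By (5) and (8), each remaining step lowers $|r_m|$ by at least $(1-C\eta)dh_m$. Hence $A_{m^+}-A_{\bar m}\le(1+C\eta)|e_k(\bar m)|$.

Now $|e_k(\bar m)|\le|e_k(m')|+CB\sqrt\eta$ and $|e_k(m')|\le B$. Altogether,
$$A_{m^+}-A_{m'}\le|e_k(m')|+CB\sqrt\eta\le2B.$$
So $A_{m^+}\le3B$, which forces $m^+=m''$ and proves (i).

*Proof of (ii).* By (4), $|u_m|\le CB\sqrt{w_{k-1}w_k}$ and $|u_{m''}|\le CB\sqrt{w_kw_{k+1}}$. Apply the lower bound in Assumption 1, dividing by $w_{k-1}$ and $w_k$ respectively.

*Proof of (iii).* By (ii), $|e_k(m)|\le CB\eta+A_{m''}-A_m$. Together with (i), this gives
$$|e_k(m')-e_k(m)|\ge A_m-A_{m'}-CB\sqrt\eta .$$
For $j<k$, (ii) gives $|e_j(m')-e_j(m)|\le CB\eta$. Lemma A1 therefore applies to $f_m-f_{m'}$, with $2B$ in place of $B$ and $\zeta=C\sqrt\eta$. $\square$

Part (i) alone would allow $A_m$ to double in each stage, which could overwhelm the gaps $\eta_k$. This does not happen, because frequency $k$ receives harmonics only from the divisors of $k$.

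**Lemma A3 (all stages).** *There is a constant $k_1$ with the following property. Let $k_1\le k_0<N$, $M\ge1$, $\delta\le w_{N+2}$ and $\bar h_n\le w_{N+2}^2$. Put $\theta_k=Mk^3\sqrt{w_kw_{k+1}}$. Suppose that an iteration $m_{k_0}$ satisfies*
$$\|g\|+2A_{m_{k_0}}\le M,\qquad|r_{m_{k_0}}|\le\theta_{k_0}.$$
*Let $m_k$ be the first $m\ge m_{k-1}$ with $|r_m|\le\theta_k$, and let $F_k=f_{m_k}$. Then for $k_0<k\le N+1$, Lemma A2 applies with $B=Mk^3$, $m'=m_{k-1}$ and $m''=m_k$. Moreover, for $0\le s<1/2$,*
$$F_k=F_{k_0}+\sum_{k_0<l\le k}b_lW_l+\Delta_k,\qquad\|\Delta_k\|_s\le C_sM\sum_{l>k_0}l^3\eta_l^{(1-2s)/8}.\tag{9}$$

*Proof.* We use induction on $k$, adding the claim that $A_{m_k}-A_{m_{k-1}}\le Mk^2$. If this claim holds for the earlier stages, then
$$k\|g\|+A_{m_{k-1}}\le Mk+Mk^3/3\le Mk^3.$$
So Lemma A2 applies to stage $k$, and (9) follows from its part (iii).

Take $k_1\ge4$ so large that the bound in (9) is at most $M$ for $s=0$, and the error term in Lemma A2(i) is at most $M$. By (1) and (9),
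$$e_k(m_{k-1})=k\,(g-F_{k_0}-\Delta_{k-1})[k]-\sum_{l\mid k,\ k_0<l<k}\chi(k/l)\,l\,b_l .$$
Here $\|g-F_{k_0}\|\le M$, because $\|\varphi_t\|\le2$. Also $l|b_l|\le A_{m_l}-A_{m_{l-1}}\le Ml^2$. Since $3^{-2}+5^{-2}+\dots<1/4$, Lemma A2(i) gives
$$A_{m_k}-A_{m_{k-1}}\le2Mk+Mk^2/4+M\le Mk^2.\qquad\square$$

## Appendix B. Proofs

Constants may now depend on $R$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-p})$ for every $p$.

### B.1 Proof of Lemma 1

We have $\mathbb E[\cos jx|z]=e^{-\tau j^2}\cos jz$, and $x$ has a bounded density. The bounds on the density of $z$ give $\operatorname{Var}(\sum a_j\cos jz)\asymp\sum a_j^2$.

Let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of the centered variables $\cos jz$, and set $Tf=(\operatorname{Cov}(f(x),q_j))_j$. Then $|Tf|^2=\operatorname{Var}(\mathbb E[f(x)|z])$, which gives Assumption 1.

Let $q=(q_1,\dots,q_K)$, with sample covariance matrix $\hat\Sigma$. The 2SLS criterion corresponds to $\hat Tf=\hat\Sigma^{-1/2}\widehat{\operatorname{Cov}}(f(x),q)$. Since $|q|^2\le CK$, second moments give $\|\hat\Sigma-I\|=O_p(K/\sqrt n)$. They also show that $\widehat{\operatorname{Cov}}(y,q)$ has error $O_p(\sqrt{K/n})$, uniformly over $\|g\|\le R$.

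The same error bound holds for $\widehat{\operatorname{Cov}}(\varphi_t(x),q)$, uniformly in $t$. To see this, symmetrize, order the $x_i$, and apply Doob's inequality to the resulting partial sums.

Finally, $TP_Kf$ is supported on the first $K$ coordinates, so the remaining coordinates of $Tf$ have norm at most $C\sigma_{K+1}\|f\|$. Hence $\delta=O_p(n^{-1/2}\log n)$. $\square$

### B.2 Proof of Lemma 2

We may take $\epsilon<1/4$. For $j>N$,
$$j\,(S_Nf)[j]=\sum_{k\mid j,\ k\le N}\chi(j/k)\,k\,c_k(f),\qquad|k\,c_k(f)|\le\sum_{d\mid k}d\,|f[d]|.$$
The divisor bound and Cauchy–Schwarz give
$$(S_Nf)[j]^2\le C_\epsilon\, j^{-2+2\epsilon}\sum_{d\mid j,\ d\le N}d^2f[d]^2 .$$
For $d\le N$ we have $\sum_{j>N,\,d\mid j}j^{-2+2\epsilon}\le CN^{-1+2\epsilon}/d$. Thus $\|S_Nf-P_Nf\|\le C_\epsilon N^{-1/2+\epsilon}\|P_Nf\|_{1/2}$. Combine this with $\|P_Nf\|_{1/2}\le N^{\max(1/2-s,0)}\|f\|_s$ and $\|f-P_Nf\|\le N^{-s}\|f\|_s$. $\square$

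Taking $s=0$ gives the crude bound $\|S_N\|\le CN$, which we use below.

### B.3 Proof of Theorem 1

Since $w_{N+2}=\rho_n^{1+o(1)}$, Assumption 3 gives $\bar h_n\le w_{N+2}^2$ for large $n$. Assumptions 2 and 3 give $\delta\le w_{N+2}$ with high probability. We work on this event from now on.

Set $k_0=k_1$ and $\theta=\sqrt{w_{k_0}w_{k_0+1}}$. Let $m_{k_0}$ be the first $m$ with $|r_m|\le\theta$. We show that $A_{m_{k_0}}$ is bounded by a constant.

Choose $J$ and $C_0$ so that $|T(g-P_Jg)|\le\theta/4$ and $|r_0|\le C_0$ whenever $\|g\|\le R$. Put $M_0=2JR\exp(4C_0/\theta)$. For large $n$, as long as $|r_m|>\theta$ and $A_m\le M_0$, (6) gives
$$\tfrac12|r_m|^2\le\langle r_m,TP_Jg-Tf_m\rangle\le\lambda_m(2JR+A_m).$$
By (5), again for large $n$,
$$|r_{m+1}|\le|r_m|-\frac{\theta h_m}{4(2JR+A_m)} .$$
Summing yields $\log(1+A_{m+1}/(2JR))\le4C_0/\theta$, so $A_{m+1}\le M_0$. By induction, $m_{k_0}$ is finite and $A_{m_{k_0}}\le M_0$.

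Lemma A3 now applies with $M=R+2M_0$. The inequality in the theorem follows from Lemma A2(ii) and (iii).

It remains to locate $\hat m$. For large $n$ we have $\theta\ge\rho_n$, and $\theta_k\ge\sigma_{k+1}\ge\rho_n$ for $k_0\le k<N$. Also $\theta_{N+1}\le M(N+1)^3\eta_{N+1}\sigma_{N+1}<\rho_n$. Hence $m_{N-1}\le\hat m\le m_{N+1}$. $\square$

### B.4 Proof of Theorem 2

For $k\in\{N-1,N\}$, (9) gives
$$F_k-S_kg=(I-S_k)(F_{k_0}+\Delta_k)-S_kP_k(g-F_k).$$
The last term is $O(N^{-\infty})$ by Lemma A2(ii).

By Lemma A2(i) and (iii), during stage $k\in\{N,N+1\}$ the fit moves by at most $C|(g-F_{k-1})[k]|+O(N^{-\infty})$. By (2),
$$|(g-F_{k-1})[k]|\le|c_k(g)|+\|F_{k-1}-S_{k-1}g\|.$$
Since $m_{N-1}\le\hat m\le m_{N+1}$, we obtain
$$\|\hat g-S_Ng\|\le C\Big(|c_N(g)|+|c_{N+1}(g)|+\max_{k\in\{N-1,N\}}\|(I-S_k)(F_{k_0}+\Delta_k)\|\Big)+O(N^{-\infty}).\tag{10}$$
For $s<1/2$ we have $\sup_t\|\varphi_t\|_s<\infty$, so $\|F_{k_0}+\Delta_k\|_s\le C_s$. Lemma 2 now gives the first claim.

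For the second claim, let $f\in\operatorname{span}(W_1,\dots,W_N)$. Then
$$|(\hat T-T)f|\le\delta\sum_{k\le N} k|c_k(f)|\le2\delta N^2\|f\|,\qquad|Tf|\ge c\sigma_N\|P_Nf\|\ge c\sigma_N\|f\|/N.$$
So $|\hat Tf|\ge c\sigma_N\|f\|/N$ for large $n$. Because $P_N(g-S_Ng)=0$, we also have
$$\hat Q(\tilde g)^{1/2}\le\hat Q(S_Ng)^{1/2}\le CN^3\sigma_{N+1}.$$
Taking $f=\tilde g-S_Ng$ gives $\|f\|\le CN^4\sigma_{N+1}/\sigma_N=O(N^{-\infty})$. $\square$

### B.5 Proof of Theorem 3

Part (a) follows from Theorem 2, since $c_k(g)\to0$.

For (b), let $g'=P_{\lfloor\sqrt N\rfloor}g$. Lemma 2 with $s=1/2$ gives $\|(I-S_N)g'\|\le CN^{-1/4+\epsilon}\|g\|$. Condition (3) gives $\|g-g'\|=O((\log\log N)^{-\gamma/2})$. So $\|(I-S_N)(g-g')\|\to0$ by Lemma 3.

For (c), norm the continuous functions satisfying (3) by the sup norm plus the square root of the sum in (3). This is a Banach space. By Lemma 3, the norm of $S_N$ from this space to $L^2$ is at least $c(\log\log N)^{(1-\gamma)/2}$. The Banach–Steinhaus theorem gives a $g$ with $\sup_n\|S_{N_n}g\|=\infty$. Now apply Theorem 2. $\square$

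### B.6 Proof of Theorem 4

The upper bound follows from Theorem 2, Lemma 2 and (2).

For the lower bound with $s\le1/2$, take $g=(N+2)^{-s}\cos((N+2)x)$. Then $|r_0|\le C\sigma_{N+2}<\rho_n$. So $\hat g=0$, and the error is $(N+2)^{-s}$.

For $s>1/2$, take $g=k^{-s}\cos kx$ with $k=\lfloor N^{\epsilon'}\rfloor$ and $\epsilon'>0$ small. Since $|r_0|\le Ckw_k$, Lemma A3 applies with $k_0=k-1$, $m_{k_0}=0$ and $M=1$. The arguments locating $\hat m$ and proving (10) are unchanged.

Now $F_{k_0}=0$, and (9) shows that $\Delta_{N-1}$ and $\Delta_N$ have norm $O(N^{-\infty})$. Also $|c_j(g)|\le k/j$. Hence $\|\hat g-S_Ng\|\le Ck/N$.

On the other hand, $(S_Ng)[kp]=k^{-s}\chi(p)/p$ for every prime $p>N$. By Chebyshev's estimate for primes,
$$\|S_Ng-g\|\ge ck^{-s}(N\log N)^{-1/2}.$$
Choosing $\epsilon'$ small enough proves the claim. $\square$

## Appendix C. The norm of the square-wave projection

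We prove Lemma 3. Identify $f$ with $(f[j])_j\in\ell^2(\mathbb N)\subset\ell^2(\mathbb Q_+)$. Let $V_l$ send the basis vector at $q$ to $\chi(l)$ times the basis vector at $lq$. Let $P$ be the projection onto $\{q\le N\}$. Then $V_lV_{l'}=V_{ll'}$, and on $\ell^2(\mathbb N)$,
$$S_N=\Big(\sum_l\frac{V_l}l\Big)P\Big(\sum_l\frac{\mu(l)V_l}l\Big)P.\tag{11}$$
In this appendix $p$ denotes a prime.

### C.1 Upper bound

The next inequality is known in substance from the theory of past and future of Gaussian processes (Ibragimov and Rozanov, 1978).

**Lemma C1.** *Let $\omega(\theta)=\sum_{k\ge1}\omega_ke^{ik\theta}$ be a trigonometric polynomial, and let $P_+$ be the Riesz projection on $L^2$ of the circle. Then $\|e^\omega P_+e^{-\omega}\|^2\le\exp\sum k|\omega_k|^2$.*

*Proof.* Let $\mathsf T(a)$ denote the Toeplitz operator with symbol $a$. We use the identity of Widom (1976): for a trigonometric polynomial $b$,
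$$\det\mathsf T(e^b)\mathsf T(e^{-b})=\exp\sum_{k\ge1}kb_kb_{-k}.$$
For the unimodular symbol $a=e^{\bar\omega-\omega}$, it gives $\det\mathsf T(a)\mathsf T(a)^*=\exp(-\sum k|\omega_k|^2)$. All eigenvalues of $\mathsf T(a)\mathsf T(a)^*$ lie in $[0,1]$, so each is at least this determinant.

The inverse $\mathsf T(a)^{-1}=\mathsf T(e^\omega)\mathsf T(e^{-\bar\omega})$ therefore has squared norm at most $\exp\sum k|\omega_k|^2$. Finally, $e^\omega P_+e^{-\omega}=\mathsf T(a)^{-1}P_+a$. $\square$

Put $Y=(\log N)^2$, $L=\log Y$ and $Y_0=\exp((\log L)^3)$.

*Step 1: large primes.* Call an integer rough if all its prime factors exceed $Y$. Let $E_+$ and $E_-$ be the two sums in (11), restricted to rough $l$. Let $\varsigma(j)=\sum l^{-1/2}$, summed over the rough divisors $l$ of $j$.

The function $\varsigma$ is submultiplicative, and $\varsigma(l)\le Cl^{1/4}$. For $j\le N$ we have $\varsigma(j)\le(1+Y^{-1/2})^{\log_2N}\le C$. Applying Cauchy–Schwarz in each coordinate gives, for $f\in\ell^2(\mathbb N)$,
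$$\|(E_\pm-I)Pf\|^2\le\sum_{j\le N}f[j]^2\sum_{l>Y}\varsigma(jl)\,l^{-3/2}\le CY^{-1/4}\|f\|^2 .$$
Let $D=\prod_{p\le Y}(I-V_p/p)^{-1}$. Mertens' theorem gives $\|D^{\pm1}\|\le CL$. None of these operators lowers an index, so on $\ell^2(\mathbb N)$,
$$S_N=D(E_+P)(PE_-P)D^{-1}=DPD^{-1}+O(L^2Y^{-1/8}).$$

*Step 2: small primes.* Write $D=D_0e^H$ with $H=\sum_{Y_0<p\le Y}V_p/p$. Then $\|D_0^{\pm1}\|\le C(\log L)^3$, and $\sum_{Y_0<p\le Y}1/p\le\log L$. It remains to prove that
$$\|e^HPe^{-H}\|\le C\sqrt L\quad\text{on }\ell^2(\mathbb Q_+).\tag{12}$$

*Step 3: a rounded cutoff.* Let $\Lambda:\mathbb Q_+\to\mathbb Z$ be the homomorphism with $\Lambda(p)=\lceil L^2\log p\rceil$. Let $P'$ be the projection onto any set of the form $\{\Lambda\le\text{const}\}$. We claim that $\|e^HP'e^{-H}\|\le C\sqrt L$.

The Fourier transform identifies $\ell^2(\mathbb Q_+)$ with $L^2$ of a torus with coordinates $\zeta_p$. Disintegrate the norm along the circles $\theta\mapsto(\zeta_pe^{i\Lambda(p)\theta})_p$. On each circle, $P'$ is a shift of $I-P_+$. The operator $H$ is multiplication by a polynomial $\omega$ with
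$$|\omega_k|\le\pi_k:=\sum_{Y_0<p\le Y,\ \Lambda(p)=k}1/p .$$
Only $L^2\log Y_0<k\le L^3+1$ occur. The prime number theorem, in the form
$$\sum_{p\le X}1/p=\log\log X+\text{const}+O(e^{-c\sqrt{\log X}}),$$
gives
$$k\pi_k\le k\log\frac k{k-1}+CL^3e^{-c(\log L)^{3/2}}\le1+CL^{-2}.$$
Hence $\sum k\pi_k^2\le\log L+1$, and Lemma C1 proves the claim.

*Step 4: the boundary layer.* Let $\Theta$ be the projection onto $\{|\log(q/N)|\le2/L\}$. We have $e^{\pm H}=\sum_ld_l^\pm V_l$, where $|d_l^\pm|\le1/l$ and $\sum|d^\pm_l|\le L$. The operators $\Theta V_l^*V_{l'}\Theta$ and $\Theta V_lV_{l'}^*\Theta$ vanish unless $|\log(l/l')|\le4/L$. Therefore
$$\|e^H\Theta\|^2+\|\Theta e^{-H}\|^2\le C\sum_{\pm}\sum_l|d^\pm_l|\Big(\frac1l+\frac1L\Big)\le C.$$

*Step 5: removing the rounding.* Let $G_\pm$ be the Taylor polynomial of $e^{\pm H}$ of degree $\lfloor L\rfloor$. Then $\|e^{\pm H}-G_\pm\|\le2^{-L}L^2$. So we may replace $e^{\pm H}$ by $G_\pm$ in (12) and in Steps 3 and 4.

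The rounding error $\Gamma(q)=\log(q/N)-\Lambda(q)/L^2$ changes by at most $L^{-2}$ when $q$ is multiplied by a prime. Hence $G_\pm$ moves it by at most $1/L$.

Let $f$ be supported on the slab $\{i/L\le\Gamma<(i+1)/L\}$, and let $P'$ project onto $\{\Lambda/L^2+i/L\le0\}$. On the support of $G_-f$, the projections $P$ and $P'$ differ only inside the boundary layer. So
$$G_+PG_-f=G_+P'G_-f+G_+\Theta(P-P')\Theta G_-f.$$
By Steps 3 and 4, this has norm at most $C\sqrt L\|f\|$. It is supported on slabs $i-2,\dots,i+2$. Summing over the slabs, one residue class modulo 5 at a time, proves (12). $\square$

### C.2 Lower bound

Now let $Y=\lfloor(\log N)^{1/3}\rfloor$, and let $u$ be the number of primes in $[5,Y]$. Let $\mathcal B$ be the set of products of these primes with exponents in $\{0,\dots,Y-1\}$. Then $|\mathcal B|=Y^u$, and $\max\mathcal B\le\sqrt N$ for large $N$.

Let $\Omega(j)$ count the prime factors of $j$ with multiplicity. Define $\phi[j]=(-1)^{\Omega(j)}\chi(j)$ if $j=3^ib\in(N,3N]$ with $b\in\mathcal B$, and $\phi[j]=0$ otherwise. Each $b$ occurs exactly once, so $\|\phi\|^2=|\mathcal B|$.

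Put $\psi=S_N^*\phi$, which is supported on $j\le N$. Because $\chi(2)=0$, the sequence $\sum_lV_l^*\phi/l$ agrees with $\phi$ above $N$. So (11) and Möbius inversion give
$$\psi[j]=-\sum_{l>1}\frac{\mu(l)\chi(l)}l\,\phi[jl].$$
All nonzero terms have the same sign and satisfy $N/j<l\le3N/j$. In particular, $|\psi[j]|\le3$.

At least half of the elements $b\in\mathcal B$ have all exponents at most $Y-2$. For such a $b$ and $j=3^ib\in(3N/Y,N]$, every odd squarefree $l\in(N/j,3N/j]$ contributes to the sum. The reciprocals of these $l$ add up to at least an absolute constant, by Bertrand's postulate and the positive density of odd squarefree numbers. There are at least $\log_3Y-2$ such $j$ for each $b$. Thus
$$\|\psi\|^2\ge c\,\|\phi\|^2\log Y.\tag{13}$$

To obtain a bounded test function, we estimate the fourth moment of $\psi(x)=\sum\psi[j]\cos jx$. It is a constant multiple of the sum of $\prod_i\psi[|j_i|]$ over nonzero integers with $j_1+j_2+j_3+j_4=0$. The solutions that split into two cancelling pairs contribute at most $C\|\psi\|^4$.

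For the others we use the theorem of Evertse, Schlickewei and Schmidt (2002). It states that, in a subgroup of $(\mathbb Q^*)^3$ of rank $r$, the equation $x_1+x_2+x_3=1$ has at most $\exp(18^9(r+1))$ solutions with no vanishing subsum. Our $j_i$ involve only $u+1$ primes, so there are at most $e^{Cu}$ possible ratios $(j_1:j_2:j_3:j_4)$. By Hölder's inequality, each ratio contributes at most $2\sum_j\psi[j]^4\le18\|\psi\|^2$.

Since $\|\psi\|^2\ge cY^u\ge e^{Cu}$ for large $N$, we conclude that $\int\psi^4\le C\|\psi\|^4$. Hölder's inequality then gives $\int|\psi|\ge c\|\psi\|$.

Let $f$ be the de la Vallée Poussin mean of $\operatorname{sgn}\psi$ that preserves its first $N$ coefficients. It has degree at most $2N$, and $\sup|f|\le3$. By (13),
$$\|S_Nf\|\,\|\phi\|\ge\sum_jf[j]\psi[j]=\frac2\pi\int_0^\pi|\psi|\ge c\,\|\phi\|\sqrt{\log Y}.$$
As $\log Y\asymp\log\log N$, the proof is complete. $\square$

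## References

Aistleitner, C., Berkes, I. and Seip, K. (2015). GCD sums from Poisson integrals and systems of dilated functions. *J. Eur. Math. Soc.* 17.

Bakhitov, E. and Singh, A. (2021). Causal gradient boosting: Boosted instrumental variable regression. arXiv:2101.06078.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: Regression and classification. *J. Amer. Statist. Assoc.* 98.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Codecà, P. and Taddia, N. (2002). $L^2$ expansions in series of fractional parts. *Rend. Sem. Mat. Univ. Pol. Torino* 60.

Davenport, H. (1937). On some infinite series involving arithmetical functions. *Quart. J. Math.* 8.

Denis, L., Lorenz, D. A. and Trede, D. (2009). Greedy solution of ill-posed problems: Error bounds and exact inversion. arXiv:0904.0154.

Evertse, J.-H., Schlickewei, H. P. and Schmidt, W. M. (2002). Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* 155.

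Florens, J.-P., Racine, J. S. and Centorrino, S. (2018). Nonparametric instrumental variable derivative estimation. *J. Nonparametr. Stat.* 30.

Gál, I. S. (1949). A theorem concerning Diophantine approximations. *Nieuw Arch. Wiskunde* 23.

Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Stat.* 1.

Hedenmalm, H., Lindqvist, P. and Seip, K. (1997). A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. *Duke Math. J.* 86.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer.

Nava, A., Bühlmann, P. and Sigrist, F. (2026). Spectrally deconfounded gradient boosting. arXiv:2607.09371.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Nikolski, N. (2026). Dilated function systems: History, status report, and completeness via free polynomials. arXiv:2612.00373.

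Widom, H. (1976). Asymptotic behavior of block Toeplitz matrices and determinants. II. *Adv. Math.* 21.

Zhang, T. and Yu, B. (2005). Boosting with early stopping: Convergence and consistency. *Ann. Statist.* 33.
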